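# Trading Storage for Foresight in Temperature-Driven Inventory Routing

Claude

*Autonomous unpublished manuscript*

A heating oil supplier must keep its customers stocked for $T$ days without knowing the weather. We ask how much extra customer storage makes up for this ignorance. For every fixed $\varepsilon>0$ and any family of routes, we give a deterministic policy with the following guarantee. If a clairvoyant planner can serve the season with $M$ vehicles at cost $Z$, the policy avoids all stockouts with $\lceil(1+\varepsilon)M\rceil$ vehicles at cost at most $(1+\varepsilon)Z$, provided tanks are enlarged by a factor $C$ and the added capacity starts full. Suppose that tanks are no larger than a vehicle, and that the vehicle-to-tank ratio and the spread of route costs are bounded. Then the best worst-case $C$ is $\Theta(\log\log T)$ for known degree-day responses to temperature, $(\log T)^{1/3+o(1)}$ for known continuous monotone responses, and $\Theta(\log T)$ for arbitrary demand. None of these bounds depends on the number of customers. If routes are instead fixed in advance, degree-day demand can force $C=T^{\Omega(1)}$, even when delivery quantities adapt freely.

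*Key words:* inventory routing, adaptive robust optimization, fleet size, temperature, online algorithms, resource augmentation

## 1. Introduction

We study a supplier who delivers a commodity such as heating oil to many customers, all of whose consumption depends on one uncertain temperature. Bertsimas, Gupta and Tay (2016) model this setting with a *degree-day* response: each customer has a base load, and consumes linearly more as the temperature drops below a personal breakpoint. Three decisions face the supplier:

- **Fleet size**, which their industrial partner regarded as the main concern.
- **Routes** to be driven on each day.
- **Quantities** to be left with each customer.

Their formulations fix the routes before the season and let only the quantities adapt, because dynamic programming for the fully adaptive problem is intractable. This leaves two questions open. How much is lost by fixing the routes? And how close can a tractable policy come to the best fully adaptive one?

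We answer both in the worst case by comparing with a stronger benchmark, a planner who knows the whole season in advance. Such a planner can top up exactly the tanks that the next cold spell will drain. A real supplier needs a reserve instead, and we determine how large it must be.

Our contributions are the following. Here tanks are no larger than a vehicle, and $\varepsilon$, the vehicle-to-tank ratio and the ratio between route costs are constants.

1) **Adaptability.** With enlarged tanks, one pricing policy comes within a factor $1+\varepsilon$ of the clairvoyant fleet (rounded up) and of the clairvoyant cost. This holds on every demand path that the clairvoyant can serve, so no uncertainty set has to be chosen.

2) **The value of temperature structure.** With known responses, the necessary enlargement is as shown in Table 1.

3) **Scalability.** For an explicit list of routes, each dispatch takes one fractional knapsack computation per route. The guarantees do not deteriorate as customers are added.

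4) **The cost of fixed routes.** For degree-day demand and any constant enlargement of at least 17, fixing the routes multiplies the fleet by $\Theta(\log^2T)$ in the worst case.

| Demand | Sufficient | Necessary in the worst case |
|---|---|---|
| Degree-day | $O(\log\log T)$ | $\Omega(\log\log T)$ |
| Monotone in temperature | $O((\log T)^{1/3}\log\log T)$ | $\Omega((\log T/\log\log T)^{1/3})$ |
| Arbitrary | $O(\log T)$ | $\Omega(\log T)$ |

**Table 1** Tank enlargement needed to approach the clairvoyant fleet and cost.

Section 2 reviews earlier work, and Section 3 gives the model and the main theorem. Section 4 analyzes the policy, and Section 5 specializes it to temperature-driven demand. Section 6 proves the lower bounds, Section 7 treats fixed routes, and Section 8 concludes.

## 2. Related Work

Robust inventory routing has mainly been approached through formulations and computation, as in Solyalı et al. (2012), Bertsimas et al. (2016) and the cyclic model of Jia et al. (2026). Bertazzi et al. (2023) study online algorithms for real-time demands. For known demand and no capacity limits, Bosman and Olver (2020) give an $O(\log\log\min\{N,T\})$-approximation for $N$ customers. With unknown deadlines and no extra resources, even joint replenishment has competitive ratio $\Omega(\sqrt N)$; see Ezra et al. (2024). Giving the online player more capacity than the benchmark goes back to Sleator and Tarjan (1985).

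The closest results concern buffers that share a server. Bar-Noy et al. (2003) and Fleischer and Koga (2004) show that an online scheduler for $N$ queues needs buffers $\Theta(\log N)$ times larger than an offline one. In the related cup game (Dietz and Sleator (1987)), Bender et al. (2019) use an exponential potential to prove backlog $O(\varepsilon^{-1}\log N)$ with several slightly faster processors. They also obtain smaller backlogs with high probability against an oblivious adversary whose total input per step is bounded. The last row of Table 1 extends the deterministic logarithmic bounds to routes and costs, and our adversary uses the shrinking-set strategy from this literature. To our knowledge, the first two rows and the results on fixed routes are new.

Our policy combines max-weight scheduling (Tassiulas and Ephremides (1992)), exponential prices (Awerbuch et al. (1993)), and an additive update resembling the fixed-share rule of Herbster and Warmuth (1998). The usual analysis bounds the sum of all prices and therefore loses $\log N$. We avoid this loss by bounding how fast the marginal value of a vehicle can grow on average. Our arguments for monotone responses use standard counting and random constructions for sets with small intersections (Erdős et al. (1985)).

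## 3. Problem Formulation

### 3.1. Routes, Loads and Storage

There are customers $i\in[N]$, days $t\in[T]$ and vehicles of capacity $S$. Customer $i$ has tank size $Q_i\le S$. We measure all quantities for $i$ in units of $Q_i$, called *tanks*, and write
$$k=S/\min_iQ_i,\qquad L=\lfloor\log_2T\rfloor+1 .$$

A route $\theta$ is a set of customers with a cost $c_\theta\in[1,\gamma]$. Every customer lies on some route. The family of routes is otherwise arbitrary, so it may encode neighborhoods, road distances or shift lengths. A *load* is a route $\theta$ together with a vector $z\in[0,1]^N$, supported on $\theta$, with $\sum_iQ_iz_i\le S$. In particular, $\sum_iz_i\le k$. A vehicle carries one load per day. Unlike Bertsimas et al. (2016), we let several vehicles use a route on the same day, which amounts to listing each route repeatedly.

A customer's *deficit* is the empty space in its tank, and it starts in $[0,1]$. On each day, deliveries first reduce the deficit, though never below zero. The demand $d_i^t\ge0$ then increases it. An operation has *storage factor* $C$ if no deficit ever exceeds $C$. Equivalently, nobody stocks out when each tank is given an initially full reserve of $(C-1)Q_i$.

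### 3.2. The Clairvoyant Benchmark

A demand path $d$ is *$M$-feasible* if some plan, chosen with full knowledge of $d$, uses at most $M$ vehicles per day and has storage factor 1. Let $Z^*(d)$ be the least cost of such a plan. A *policy* must choose the loads of day $t$ from the history through day $t-1$.

A *window* $W$ is a set of consecutive days, and $D_i(W)=\sum_{t\in W}d_i^t$. We call $i$ *heavy* in $W$ if $D_i(W)\ge2$.

**Lemma 1.** *On an $M$-feasible path, $d_i^t\le1$ for all $i,t$. The plan delivers at least one tank during $W$ to every customer that is heavy in $W$, and there are at most $kM(|W|-1)$ such customers.*

*Proof:* The plan keeps every deficit in $[0,1]$. This gives the first claim, and it forces a heavy customer to receive a tank on the days of $W$ after the first. Each load carries at most $k$ tanks. □

### 3.3. Demand Models and Main Result

Demand is *monotone* if $d_i^t=f_i(\tau_t)$, where the temperature $\tau_t$ lies in a compact interval and each $f_i$ is known, nonnegative, continuous and non-increasing. It is *degree-day* if moreover
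$$f_i(\tau)=B_i^0+B_i^1(\Psi_i-\tau)^+,\qquad B_i^0,B_i^1\ge0 .$$
Nothing is assumed about how the temperature evolves.

**Theorem 1.** *Fix $K>1$ and one of the three demand classes of Table 1. Implied constants depend only on $K$, and $T$ is sufficiently large.*

*(a) For every instance and every $M$, there is a deterministic policy that, on every $M$-feasible path $d$ of the class, uses at most $\lceil KM\rceil$ vehicles per day and costs at most $KZ^*(d)$. Its storage factor is $O(\log(2k\gamma))$ plus the upper bound in Table 1.*

*(b) For every $M$, there are an instance with $k=\gamma=1$ and a finite set of $M$-feasible paths of the class with the following property. Every policy with $\lceil KM\rceil$ vehicles has, on one of these paths, a storage factor at least the lower bound in Table 1. This holds even if the policy knows the set, ignores cost, and has an exact forecast of the next $\lfloor\sqrt T\rfloor$ days. In the monotone case the responses can be taken convex.*

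Part (a) applies to every uncertainty set $\mathcal U$ of paths in the class. If some fully adaptive policy serves $\mathcal U$ with $M$ vehicles and the original tanks, then each $d\in\mathcal U$ is $M$-feasible, and that policy pays at least $Z^*(d)$ on it.

## 4. The Adaptive Policy

The policy takes numbers $s>0$ and $\Delta\ge1$, and *safe spans* $\ell_i\in\{1,2,\dots\}\cup\{\infty\}$. We say that a path *respects* these data if
$$D_i(W)\le s\quad\text{whenever }|W|\le\ell_i, \tag{1}$$
$$\sum_{i\text{ heavy in }[T]}1/\ell_i\le\Delta M. \tag{2}$$
Roughly, $\Delta$ measures how overloaded the fleet would be if all customers consumed at their individual worst-case rates at once. Section 5 constructs these data. Set
$$\eta=\tfrac14\ln K,\quad \kappa=\min\{1,\eta\},\quad \sigma=\frac{\kappa e^{-2\eta}}{k},\quad g_i=\frac{\kappa^2}{\Delta\ell_i},\quad R=\lceil KM\rceil .$$

**Summary of algorithm:** Each customer has a price, which rises with consumption and falls with deliveries. Vehicles are sent on the most profitable loads. The profit $\mu_t$ of the best remaining load is the marginal value of a vehicle. Urgent customers have a small share of $\mu_t$ added to their prices. The share is largest for those who could run dry soonest, so they need not build up a large deficit to compete with a backlog elsewhere.

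> **Algorithm 1: Price-Dispatch**
>
> Set $p_i\leftarrow\sigma$ for all $i$. On each day $t$:
>
> 1. Repeat at most $R$ times. Find a load maximizing $p\cdot z-c_\theta$. If the maximum is not positive, go to Step 2. Otherwise dispatch the load and set $p_i\leftarrow\max\{\sigma,\,p_ie^{-\eta z_i}\}$ for all $i$.
> 2. Record $p^t=p$ and $\mu_t=\max\{0,\ \max_{(\theta,z)}(p^t\cdot z-c_\theta)\}$.
> 3. For every $i$ with $p_i\ge2\gamma$, set $p_i\leftarrow p_i+g_i\mu_t$.
> 4. Observe the demand and set $p_i\leftarrow p_ie^{\eta d_i^t}$ for all $i$.

For a given route, the maximization in Step 1 is a fractional knapsack problem. For an implicitly given family of routes the guarantee below still holds, but the maximization may be hard.

**Theorem 2.** *On every $M$-feasible path $d$ that respects $(s,\Delta,\ell)$, Algorithm 1 costs at most $KZ^*(d)$ and has storage factor*
$$C=2s+8+\frac1\eta\ln\frac{32\gamma k\Delta^2}{\kappa^6}.$$

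*Proof:* Fix an optimal clairvoyant plan. Let $Z_t$ and $Z_t^*$ be the costs of the algorithm and of the plan on day $t$. We begin with three observations.

First, by the definition of $\mu_t$,
$$p^t\cdot z\le c_\theta+\mu_t\quad\text{for every load }(\theta,z). \tag{3}$$

Second, call $p\cdot z$ at the moment of dispatch the *value* of a load. Prices do not rise during Step 1, so every load dispatched on day $t$ has value at least $c_\theta+\mu_t$. If $\mu_t>0$, all $R$ vehicles were used. The total value dispatched on day $t$ is therefore at least $Z_t+R\mu_t$.

Third, until Step 3 first applies to $i$, its price is at most $\sigma e^{\eta D}$, where $D$ is its demand so far. Since $\sigma\le e^{-2\eta}$, Step 3 applies only to customers that are heavy in $[T]$. By (2), it adds at most $\eta^2M\mu_t$ to the prices in total on day $t$.

**A local potential inequality.** We claim that for all $1\le t_0\le t_1\le T$,
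$$e^{-2\eta}\sum_{t=t_0+1}^{t_1}(Z_t+R\mu_t)\ \le\ e^{-\eta}\sum_{(\theta,z)}p^{t_0}\cdot z+\sum_{t=t_0}^{t_1-1}\bigl(Z_t^*+e^{\eta}M\mu_t\bigr), \tag{4}$$
where the middle sum is over the loads that the algorithm dispatches on days $t_0+1,\dots,t_1$.

Let the plan make its deliveries just after Step 2 of each day, and let $y_i\in[0,1]$ be its current deficit at customer $i$. Define
$$\Phi_i=p_ie^{-\eta y_i},\qquad E_i=(\Phi_i-p_i^{t_0})^+,\qquad E=\sum_iE_i .$$
We follow $E$ from Step 2 of day $t_0$, when it is zero, to Step 2 of day $t_1$.

- Demand leaves $\Phi_i$ unchanged.
- If the plan reduces $y_i$ by $w_i$ on day $t$, then $\Phi_i$ rises by at most $\eta p_i^tw_i$. By (3), the plan's deliveries raise $E$ by at most $\eta(Z_t^*+M\mu_t)$.
- Step 3 raises $E$ by at most $\eta^2M\mu_t$.
- A load $z$ of the algorithm replaces $\Phi_i$ by $\max\{\sigma e^{-\eta y_i},\Phi_ie^{-\eta z_i}\}$. As $\sigma\le p_i^{t_0}$, the new $E_i$ is at most $e^{-\eta z_i}E_i$. Thus $E_i$ falls by at least
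$$(1-e^{-\eta z_i})E_i\ \ge\ \eta e^{-\eta}z_iE_i\ \ge\ \eta e^{-\eta}z_i\,(e^{-\eta}p_i-p_i^{t_0}).$$

Since $E\ge0$, its total decrease is at most its total increase. Dividing by $\eta$, and using the second observation and $1+\eta\le e^\eta$, gives (4).

**Cost.** Since $\sigma k<1$, nothing is dispatched on day 1, $\mu_1=0$, and $p_i^1=\sigma$ for all $i$. Hence $p^1\cdot z\le\sigma k\le\eta e^{-2\eta}c_\theta$ for every load. Apply (4) with $t_0=1$ and $t_1=T$. Because $e^{-2\eta}R\ge e^\eta M$, the terms in $\mu_t$ can be dropped. This leaves
$$e^{-3\eta}(e^\eta-\eta)\sum_tZ_t\le Z^*(d).$$
As $e^\eta-\eta\ge1$, the cost is at most $e^{3\eta}Z^*(d)\le KZ^*(d)$.

**Growth of the marginal value.** Let $n=t_1-t_0\ge1$ and $Y=\sum_{t=t_0+1}^{t_1}\mu_t$. The middle sum in (4) has at most $Rn$ terms, each at most $\gamma+\mu_{t_0}$. Also $Z_t^*\le R\gamma$ and $e^\eta M\le e^{-3\eta}R$. Dividing (4) by $R$ gives
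$$e^{-2\eta}Y\le n(\gamma+\mu_{t_0})+n\gamma+e^{-3\eta}(\mu_{t_0}+Y).$$
Since $e^{-2\eta}-e^{-3\eta}\ge\eta e^{-3\eta}\ge\kappa/K$, we obtain
$$\sum_{t=t_0+1}^{t_1}\mu_t\ \le\ \frac{2K}{\kappa}\,(t_1-t_0)(\gamma+\mu_{t_0}). \tag{5}$$
So the marginal value on any one day controls its average over every window that immediately follows.

**Storage.** Fix a customer and drop its index. Let $x^t$ be its deficit under the algorithm after the deliveries of day $t$.

The price and the current deficit $x$ always satisfy $p\ge\sigma e^{\eta(x-1)}$. This holds initially, and each step preserves it, because $p\ge\sigma$ whenever a delivery fills the tank. Put
$$h=1+\frac1\eta\ln\frac{2\gamma}{\sigma}=3+\frac1\eta\ln\frac{2\gamma k}{\kappa}.$$
One tank for this customer alone is a load, so (3) gives $\mu_t\ge p^t-\gamma$. Consequently,
$$x^t\ge h\quad\Longrightarrow\quad p^t\ge2\gamma\ \text{ and }\ \mu_t\ge p^t/2\ge\gamma. \tag{6}$$

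Suppose that $X=x^{t_1}\ge h+2s$. Let $a<t_1$ be the last earlier day with $x^a<h$, which exists since $x^1\le1$. The demand on days $a,\dots,t_1-1$ exceeds $2s$. By (1), $\ell$ is finite and $r=t_1-a-2\ell$ is positive. Define the disjoint windows
$$A=\{a+1,\dots,a+\ell\},\qquad B=\{t_1-\ell+1,\dots,t_1\}.$$
Again by (1), $x^t\le h+s$ on $A$ and $x^t\ge X-s$ on $B$. Let $t_0$ minimize $\mu_t$ over $A$. By (6), $\mu_{t_0}\ge\gamma$.

Set $q_t=p^te^{-\eta x^t}$. For $a<t<t_1$, Step 3 applies on day $t$, and the tank is not filled on day $t+1$. Using (6), we get
$$q_{t+1}\ \ge\ q_t+g\mu_te^{-\eta x^t}\ \ge\ (1+g/2)\,q_t .$$
Apply the first inequality on the $\ell$ days of $A$, and the second on the following days. For every $t\in B$,
$$q_t\ \ge\ (1+gr/2)\,g\ell\,\mu_{t_0}e^{-\eta(h+s)} .$$
Since $g\ell\le1$, we have $1+gr/2\ge g(t_1-a)/2$. On $B$ we also have $\mu_t\ge\frac12q_te^{\eta(X-s)}$. Summing over $B$ yields
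$$\sum_{t\in B}\mu_t\ \ge\ \tfrac14(g\ell)^2(t_1-a)\,\mu_{t_0}\,e^{\eta(X-h-2s)} .$$
By (5), the left side is at most $(4K/\kappa)(t_1-a)\mu_{t_0}$. With $g\ell=\kappa^2/\Delta$, this gives
$$e^{\eta(X-h-2s)}\le16K\Delta^2/\kappa^5,$$
that is, $X\le C-1$. The same bound is immediate when $X<h+2s$. The day's demand adds at most 1. □

For arbitrary demand, Lemma 1 shows that every $M$-feasible path respects $s=1$, $\ell_i=1$ and $\Delta=kT$. This proves Theorem 1(a) for the last row of Table 1.

## 5. Safe Spans from Temperature

A common temperature helps because it cannot drain one customer without draining others. We call numbers $n_i\in\{1,2,\dots\}\cup\{\infty\}$ an *$(s,w)$-ranking*, where $w\ge1$, if:

- **(R1)** On every $M$-feasible path, $D_i(W)>s$ implies that at least $n_i$ customers are heavy in $W$.
- **(R2)** For every positive integer $n$, at most $wn$ customers have $n_i\le n$.

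**Lemma 2.** *Given an $(s,w)$-ranking, let $\ell_i=\lceil n_i/(kM)\rceil$ if $n_i\le kMT$, and $\ell_i=\infty$ otherwise. Every $M$-feasible path respects $(s,\Delta,\ell)$ with $\Delta=wk(1+\ln T)$.*

*Proof:* If $D_i(W)>s$, then $n_i\le kM(|W|-1)$ by Lemma 1, so $|W|>\ell_i$. This is (1). By (R2), the $j$th smallest rank is at least $j/w$. Hence
$$\sum_i\frac1{\ell_i}\le\sum_{j\le wkMT}\min\Bigl\{1,\frac{wkM}{j}\Bigr\}\le wkM(1+\ln T).\qquad\square$$

### 5.1. Degree-Day Demand

Each customer's demand has two *components*, the base load and the heating term. A *chain* is an ordered list of components of distinct customers such that, on every day of every $M$-feasible path, each component is at least half of any later one.

**Lemma 3.** *For degree-day demand, the components can be divided into at most $L+1$ chains and a remainder. Each component in the remainder totals at most 1 on every $M$-feasible path. Consequently, there is an $(8,L+1)$-ranking.*

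*Proof:* The base loads in decreasing order form one chain. Heating terms with $B_i^1=0$ go to the remainder. For the others, let
$$\tau^*=\max_i\,(\Psi_i-1/B_i^1),\qquad \rho_i=B_i^1(\Psi_i-\tau^*)^+\le1 .$$
Daily demands are at most 1, so every temperature on an $M$-feasible path is at least $\tau^*$. The heating term of $i$ is then at most $\rho_i$ per day. If $\rho_i\le2^{-L}$, it goes to the remainder. Otherwise it equals
$$\rho_i\Bigl(1-\frac{\tau-\tau^*}{\Psi_i-\tau^*}\Bigr)^+,$$
and for $\tau\ge\tau^*$ the second factor is non-decreasing in $\Psi_i$. So for each $j=0,\dots,L-1$, the terms with $2^{-j-1}<\rho_i\le2^{-j}$ form a chain when sorted by decreasing $\Psi_i$.

Let $n_i$ be the earliest position that a component of $i$ occupies in a chain. Then (R2) holds with $w=L+1$. If $D_i(W)>8$, some component of $i$ exceeds 4 in $W$. That component lies in a chain, and all its predecessors exceed 2 in $W$. This gives (R1). □

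Thus $\Delta=O(k\log^2T)$, and Theorem 2 proves Theorem 1(a) for degree-day demand. For $K=1+\varepsilon\le2$, the storage factor is
$$O\Bigl(\frac1\varepsilon\log\frac{k\gamma\log T}{\varepsilon}\Bigr).$$

Bertsimas et al. (2016) also give each customer an unknown noise term that is constant in time. It shifts the base load and is revealed by the first day's demand and temperature, before Step 3 is ever used. Our result therefore covers it whenever the shifted base loads are nonnegative.

### 5.2. Monotone Demand

**Lemma 4.** *For monotone demand there is an $(s,w)$-ranking with $s=8L^{1/3}(1+\ln L)$ and $w=4L^{2+2L^{1/3}}$.*

*Proof:* Let $u=8L^{1/3}$. For a customer $i$ and a nonempty set $J\subseteq\{0,\dots,L-1\}$, define
$$\psi_j(i,J)=\max\{\tau:\ 2^jf_i(\tau)\ge u/|J|\},\qquad j\in J .$$
If all these thresholds exist, let $n(i,J)$ be the number of customers $i'$ with
$$\sum_{j\in J}2^jf_{i'}\bigl(\psi_j(i,J)\bigr)\ge4 . \tag{7}$$
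Customer $i$ is one of them. Let $n_i$ be the minimum of $n(i,J)$ over such $J$, attained at $J_i$. If there is no such $J$, let $n_i=\infty$.

We first prove (R1). For $2^j\le|W|$, let $\tau^{(j)}$ be the $2^j$th lowest temperature in $W$. Grouping the sorted days into dyadic blocks shows that, for every customer $i'$,
$$\tfrac12\sum_j2^jf_{i'}(\tau^{(j)})\ \le\ D_{i'}(W)\ \le\ \sum_j2^jf_{i'}(\tau^{(j)}). \tag{8}$$
Suppose $D_i(W)>s$. Then for some $q$, at least $q$ terms of the sum for $i$ are at least $u/q$, since otherwise the sum is below $u(1+\frac12+\dots+\frac1L)\le s$. Let $J$ index $q$ such terms. Then $\tau^{(j)}\le\psi_j(i,J)$ for all $j\in J$. By monotonicity and (8), every customer satisfying (7) is heavy in $W$. There are at least $n_i$ of these.

We next prove (R2). Fix $n$ and $q$, and consider the customers with $n_i\le n$ and $|J_i|=q$. Join two of them by an edge if $|J_i\cap J_{i'}|\ge8q/u$. Orient each edge $i\to i'$ so that $\psi_j(i,J_i)\le\psi_j(i',J_{i'})$ for at least half of the common indices $j$.

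Each of these indices contributes at least $u/q$ to (7) with $J=J_i$, so $i'$ is counted in $n(i,J_i)$. All out-degrees are therefore less than $n$. Every subgraph then has a vertex of degree less than $2n$, so the graph is $2n$-colorable. It remains to bound the size $\alpha$ of an independent set.

*Case (i): $q\ge16L/u$.* Pairwise intersections have size less than $q^2/(2L)$. Let $m_j$ be the number of the $\alpha$ sets that contain $j$. By the Cauchy–Schwarz inequality,
$$(\alpha q)^2/L\ \le\ \sum_jm_j^2\ \le\ \alpha q+\alpha^2q^2/(2L).$$
Hence $\alpha\le2L$.

*Case (ii): $q<16L/u$.* Let $r=\lceil8q/u\rceil$, so that $r\le q$ and $r\le1+2L^{1/3}$. Each of the $\alpha$ sets has an $r$-element subset, and no two of them share one. Hence $\alpha\le L^r$.

In both cases $\alpha\le2L^{1+2L^{1/3}}$. Multiplying by $2n$ colors and $L$ values of $q$ gives (R2). □

Now $s=O(L^{1/3}\log L)$ and $\ln\Delta=\ln k+O(L^{1/3}\log L)$, which completes the proof of Theorem 1(a). There are at most $2T$ sets $J$, so the ranks are computable in polynomial time for piecewise linear responses.

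The response functions need not be exact. Suppose only that $f_i(\tau_t)\le d_i^t\le\beta f_i(\tau_t)$. Lowering demand preserves $M$-feasibility, so the ranks of Lemmas 3 and 4 satisfy (R1) with $s$ replaced by $\beta s$.

## 6. Lower Bounds

We now prove Theorem 1(b). Let $Q_i=S=1$, let all tanks start full, and let there be a single route of cost 1 containing every customer.

### 6.1. The Adversary

Set $b=\lceil32K\rceil$ and $P=2\lceil\sqrt T\rceil$. Take a complete $b$-ary tree of depth $m$, where $b^m\le\sqrt T/4$. Place $PM$ identical customers at each leaf.

Each internal node has a *pulse*, which is a $P$-day demand pattern whose first half has no demand. A root-to-leaf path $v_0,\dots,v_m$ defines a season as follows. For $j=0,\dots,m-1$, play the pulse of $v_j$, and then a pause of $Pb^{m-j-1}$ days without demand. This takes at most $Pb^m\le T$ days, and the remaining days have no demand. We require two properties:

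- **(P1)** In the pulse of $v$, each customer below $v$ consumes between $1/4$ and $1/2$.
- **(P2)** In any season, each customer consumes at most $1/2$ in total during the pulses of nodes that are not its ancestors.

**Lemma 5.** *Under (P1) and (P2), every season is $M$-feasible. Every policy with $\lceil KM\rceil$ vehicles and a $\lfloor\sqrt T\rfloor$-day forecast reaches a deficit of at least $m/8$ in some season.*

*Proof:* In the pause after $v_j$, the clairvoyant refills the $PMb^{m-j-1}$ customers below $v_{j+1}$, at $M$ per day. A deficit then never includes more than one pulse of an ancestor, so it is at most $1/2+1/2$.

The policy has at most $2KM$ vehicles. During the pulse of $v_j$ and the following pause, it delivers at most $4KMPb^{m-j-1}$ tanks. There are $PMb^{m-j}$ customers below $v_j$, so their average deficit rises by at least $1/4-4K/b\ge1/8$. At the end of the pause, let $v_{j+1}$ be the child with the largest average deficit. No forecast so far depends on this choice, because all pulses begin with the same $\lceil\sqrt T\rceil$ idle days. After $m$ rounds, the average deficit at $v_m$ is at least $m/8$. □

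For arbitrary demand, let the pulse of $v$ give demand $1/4$ on its last day to the customers below $v$, and nothing else. We may then take $m=\Omega(\log T)$.

### 6.2. Pulses from Temperature

Fix integers $r\ge1$ and $\Lambda\ge4$. For $g\in[r]$, let
$$\varphi_g(\tau)=\Lambda^{-g}(g-\tau)^+ .$$
*Spell* $g$ consists of $\Lambda^g$ days at temperature $g-1$. Idle days have temperature $r$.

The function $\varphi_g$ accumulates 1 in spell $g$, nothing in spells of larger index, and $(j+1)\Lambda^{-j}$ in spell $g-j$. If the spells of a set $G\subseteq[r]$ are played once each, then $\varphi_g$ accumulates
$$\mathbf 1[g\in G]+\text{an error in }[0,4/\Lambda]. \tag{9}$$
These spells last at most $2\Lambda^r$ days, so they fit into a pulse if $2\Lambda^r\le\sqrt T$.

**Degree-day demand.** Let $r=b^m$ and $\Lambda=4m$. Number the leaves by $[r]$, and give leaf $g$ the response $\varphi_g/4$. The pulse of $v$ plays the spells of the leaves below $v$. By (9), the error per pulse is at most $1/(4m)$, so (P1) and (P2) hold. Choose the largest $m$ with $b^m\le\sqrt{\log_2T}$. Then $2\Lambda^r\le\sqrt T$ for large $T$, and $m=\Omega(\log\log T)$.

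**Convex monotone demand.** Let $q=\lceil2m\log_2b\rceil$. Give each internal node $v$ an independent, uniformly random word $\omega_v\in[6m]^q$. For two leaves, consider the depths less than $m$ at which their ancestors differ, and count the positions at which the words of these ancestors agree. The total is binomial with at most $mq$ trials and success probability $1/(6m)$. It reaches $q$ with probability at most
$$\binom{mq}{q}(6m)^{-q}\le(e/6)^q<b^{-2m}.$$
We can therefore fix words for which this total is below $q$ for every pair of leaves.

Let $r=6m^2q$ and $\Lambda=4m^2$. Identify $[r]$ with the triples (depth, position, letter). For a node $v$ at depth $j$, let
$$G_v=\{(j,l,\omega_v(l)):l\in[q]\}.$$
The pulse of $v$ plays the spells in $G_v$. A leaf has the convex non-increasing response
$$\frac1{4q}\sum_{v\text{ a proper ancestor}}\ \sum_{g\in G_v}\varphi_g .$$

Let $v'$ be the leaf's ancestor at the depth of $v$. By (9), the leaf consumes $|G_v\cap G_{v'}|/(4q)$ in the pulse of $v$, plus an error of at most $m/\Lambda=1/(4m)$. Taking $v=v'$ gives (P1). Over the other pulses of a season, the main terms and the errors each total at most $1/4$, which gives (P2).

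Finally, $\log(2\Lambda^r)=O(m^3\log(2m))$, so we may take $m=\Omega((\log T/\log\log T)^{1/3})$. This completes the proof of Theorem 1. □

The two temperature bounds also hold for polyhedral uncertainty sets. With one route, the set of $M$-feasible demand paths is convex and closed under lowering demand. Since the responses are convex, every convex combination of our temperature paths is $M$-feasible as well.

## 7. Fixed Routes

A *fixed schedule* assigns routes to the vehicles for all days before the season starts. Its quantities may depend on the demand in any way. The robust and the affinely adaptive formulations of Bertsimas et al. (2016) are both of this kind.

**Theorem 3.** *Consider degree-day demand.*

*(a) For every instance and every $M$, some fixed schedule with at most $8L(L+1)M$ vehicles per day has storage factor 17 on all $M$-feasible paths.*

*(b) Let $C\ge2$ be an integer, and suppose $n=\lfloor\log T/(3\log(16C))\rfloor\ge1$. There is an instance with $k=\gamma=1$ in which every fixed schedule with storage factor $C$ on all 2-feasible paths needs at least $n^2/4$ vehicles.*

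*Proof:* (a) Take a chain from Lemma 3 and a length $\ell\in\{2,4,\dots,2^L\}$. Say that a component is *$\ell$-fast* if it exceeds 4 in some window of at most $\ell$ days on some $M$-feasible path. If the chain has such a component, take the last one, with its path and window $W$. By Lemma 1, the plan for that path delivers a tank during $W$ to every customer up to that position in the chain.

Repeat the plan's loads from $W$ with period $\ell$, sending eight copies of each. Doing this for all chains and lengths takes at most $8L(L+1)M$ vehicles per day.

Now consider any component, and let $\ell$ be the least length for which it is fast. It totals at most 8 in any $\ell$ days, while its periodic loads offer at least 8 tanks in any $\ell$ days. In a window of $j$ days it therefore totals at most $8\lceil j/\ell\rceil$, and is offered at least $8(\lceil j/\ell\rceil-1)$ after the first day. The shortfall is at most 8. A component that is never fast totals at most 4.

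The two components of a customer use separate loads. Start the window on the last day on which the tank was filled, or on day 1 if there is none. The deficit is then at most $1+8+8$.

(b) Let $\Lambda=16C$ and $Q_i=S=1$, with all tanks initially full. For integers $0\le a<n$ and $n<b\le2n$, create a group $(a,b)$ of $\Lambda^{a+b}$ customers with response
$$\Lambda^{-b}(b-a-\tau)^+ .$$
The routes are the groups, each with cost 1.

Choose a group $(a,b)$ and any block of $2C\Lambda^{a+b}\le T$ consecutive days. Let every $\Lambda^a$th day of the block be *cold*, with temperature $b-a-1$. All other days have temperature $2n$ and hence no demand. There are $2C\Lambda^b$ cold days.

We show that this path is 2-feasible. On a cold day, a customer of group $(a-i,b+j)$ consumes $\Lambda^{-b-j}(i+j+1)^+$. This is positive only if $i+j\ge0$, which leaves two cases.

*Case (i): $j>i$.* Then $j\ge1$ and $i+j+1\le2j$. The customer consumes at most $4Cj\Lambda^{-j}\le1$ in the whole season and needs no delivery.

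*Case (ii): $|j|\le i$.* The customer consumes at most $2n\Lambda^{-n}\le1$ on a cold day. Its group consumes the integer amount $(i+j+1)\Lambda^{a-i}$. Replacing these amounts for all such groups takes at most
$$\Lambda^a\sum_{i\ge0}(2i+1)^2\Lambda^{-i}\le2\Lambda^a$$
loads. Two vehicles can do this before the demand of the next cold day.

On this path each customer of group $(a,b)$ consumes $2C$ within the block. A schedule with storage factor $C$ must therefore send at least $C\Lambda^{a+b}$ loads to the group within the block, which is half a load per day. A fixed schedule must do so for every group and every block. Disjoint blocks cover at least half of the season, so each of the $n^2$ groups needs at least $T/4$ loads. Some day thus has at least $n^2/4$. □

In particular, a fixed schedule with a constant multiple of the clairvoyant fleet can need storage factor $T^{\Omega(1)}$. On the same instances, Algorithm 1 needs only $O(\log\log T)$.

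## 8. Conclusion

We have shown that a simple pricing rule, given enlarged tanks, nearly matches the fleet and the cost of a planner who knows the weather. In the worst case, and for bounded $k$ and $\gamma$, the enlargement is governed by how demand responds to temperature. It is doubly logarithmic in the horizon for one breakpoint per customer, and about the cube root of the logarithm for general monotone or convex responses. Adapting the quantities alone cannot achieve this.

These are asymptotic results. The constants in Theorem 2 are too large to serve as tank-sizing advice, and the lower bounds use specially constructed weather rather than the central-limit uncertainty set of Bertsimas et al. (2016). It remains open whether the factor $1/\varepsilon$ and the dependence on $\gamma$ are necessary. For monotone demand, a gap of $(\log\log T)^{4/3}$ remains between our bounds.
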